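# Must the Robots Be Round? Silhouette-Based Formation Control for Convex Mobile Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, we ask whether robots that keep formation by watching each other's outlines have to be round. Among planar convex shapes, the disk is the only one for which a continuous, frame-free law of a neighbor's two tangent bearings can be a gradient and have an isolated rest angle. For every other shape with a smooth support function, the known controller for disks has unstable targets already for two robots with suitable headings. We then drop frame-freeness and determine, in every dimension $d\ge2$, all continuous laws that are gradients for every convex shape: up to constants and limits, they are weighted integrals over the dual of the visual cone. One such law steers robots with fixed attitudes and unknown convex shapes exponentially to a target given by stored silhouettes. It does so, without collisions between neighbors, from every configuration in which each neighbor lies in a prescribed, sufficiently narrow viewing window containing its stored silhouette. This holds on leader-follower trees for arbitrary shapes, and on all connected undirected graphs for identical, aligned, centrally symmetric ones. Occlusion is not modeled.

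## I. INTRODUCTION

Most distributed formation controllers treat the robots as points and let them descend a sum of potentials, one for each pair of neighbors [1]. The gradient structure supplies a Lyapunov function, and small departures from it can set a formation in permanent motion [2]. For point robots and point landmarks there are globally convergent bearing-based laws [3], [4] and homing laws that respect a field of view [5]. There are also recent designs for graphs that are merely connected [6], [7].

Chan, Jayawardhana and Garcia de Marina [8] made use of the size of the robots. Their robots are equal disks, and each one measures the two tangent bearings to each neighbor. The gradient of a potential of the enclosed angle can be computed from these bearings alone, in any local frame. This gives local exponential convergence for minimally and infinitesimally rigid targets, and collision avoidance between neighbors. A related approach uses the elevation angles of rods and balls [9].

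These designs rely on bodies that look the same from all sides. Geometers have studied how far other bodies can imitate a disk. Some subtend a constant angle along a circle [10], although never along two concentric circles [11], and Gutkin [12] described the billiard tables with a caustic of constant angle. We have not found the corresponding control question in the literature. Our contribution is the following: *In the plane, both the gradient property and, among smooth shapes, the stability of the controller in [8] characterize the disk (Theorems 1 and 2). If a law may depend on where the neighbor appears in the image, there is an infinite-dimensional family of laws that are gradients for all convex shapes. We classify its continuous members (Theorem 3) and find among them a convex barrier law that needs no rigidity of the sensing graph (Theorem 4).*

Several ingredients are borrowed. The exceptional angles in Theorem 1, and the use of Fourier series to find them, come from [12]. The potentials of Lemma 1 are weighted mean widths [13], [14]; in the plane, the unweighted one is the string construction of billiard theory [15]. What is new in Theorem 3 is the converse, that there are no other laws. Subtracting a reference measurement from a convex gradient follows [3], [4], and a barrier on the visual angle is used in [8].

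Section II collects facts on visual cones and Section III states the problem. Section IV treats frame-free laws, and Section V treats unknown shapes. An example and conclusions follow in Sections VI and VII.

*Notation.* The unit ball and unit sphere of $\mathbb R^d$, $d\ge2$, are $\mathbb B$ and $\mathbb S$, and $\mathrm d\xi$ is surface measure on $\mathbb S$. We write $t_\pm=\max\{\pm t,0\}$, and $1_A$ for the indicator of $A$. In the plane, $g(\varphi)=(\cos\varphi,\sin\varphi)$ and $g^\perp(\varphi)=g(\varphi+\pi/2)$. The Fourier coefficients of a $2\pi$-periodic function $f$ are $\hat f_k$. Subscripts $\alpha,\beta$ denote partial derivatives.

## II. PRELIMINARIES

### A. Visual cones

A *convex body* $K\subset\mathbb R^d$ is a compact convex set with nonempty interior. For $0\notin z+K$, the *visual cone* $C_K(z)$ is the convex cone generated by $z+K$. It is the silhouette seen from the origin. The *dual* of a cone $C$ is
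$$C^+=\{\xi\in\mathbb S:\ \xi\cdot x\ge0\ \text{ for all }x\in C\}.$$

A *window* $W$ is an open circular cone of half-aperture $\omega<\pi/2$. We denote by $\mathcal C(W)$ the set of closed convex cones $C$ with nonempty interior and $C\setminus\{0\}\subset W$. It carries the Hausdorff metric of the sets $C\cap\mathbb S$.

### B. Mean-width potentials

For a bounded measurable weight $w$ on $\mathbb S$, put
$$G_w(C)=\int_{C^+}\xi\,w(\xi)\,\mathrm d\xi,\qquad m_z(\xi)=\xi\cdot z+\min_{x\in K}\xi\cdot x. \tag{1}$$

**Lemma 1.** *On $\{z:0\notin z+K\}$, the function $z\mapsto\int_{\mathbb S}(m_z)_+\,w\,\mathrm d\xi$ is $C^1$, with gradient $G_w(C_K(z))$.*

*Proof.* We have $C_K(z)^+=\{m_z\ge0\}$, and $m_z$ vanishes only on the boundary of this set, which has measure zero. The claim follows by dominated convergence. ∎

In the plane, a visual cone is bounded by two unit vectors $g_L=g(\beta+\alpha)$ and $g_R=g(\beta-\alpha)$. Here $\beta$ is the direction of the bisector and $\theta=2\alpha$ is the internal angle of [8]. Direct integration gives $G_1=g_L+g_R$. We write $L(z)$ for the corresponding potential in Lemma 1.

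## III. PROBLEM SETUP

We consider $n$ robots with dynamics $\dot p_i=u_i$. Robot $i$ occupies $p_i+K_i$ and carries a camera at $p_i$. The convex body $K_i$ is fixed, so attitudes do not change. Robot $i$ observes a set $\mathcal N_i$ of neighbors, measures $C_{ij}=C_{K_j}(p_j-p_i)$, and applies
$$u_i=\sum_{j\in\mathcal N_i}F_{ij}(C_{ij}). \tag{2}$$
As in [8], occlusion by third robots is ignored.

A law $F$ is a *gradient law for $K$* if $F(C_K(z))=\nabla U(z)$ almost everywhere on its domain, for some locally Lipschitz $U$. It is *frame-free* if $F(\Theta C)=\Theta F(C)$ for all rotations $\Theta$. In the plane, this means
$$F=a(\alpha)\,g_L+b(\alpha)\,g_R. \tag{3}$$
We call (3) a *bisector law* if $a=b$. A value of $\alpha$ at which $F=0$ is a *rest angle*. The controller of [8] is a bisector law with $a(\alpha^\star)=0>a'(\alpha^\star)$.

For planar $K$, let $h(\varphi)=\max_{x\in K}g(\varphi)\cdot x$ be the support function. Let $2\alpha_K>0$ be the smallest corner angle of $K$, or $\pi$ if there is no corner. The next statement replaces the relation $\sin\alpha=r/\|z\|$, which holds for a disk of radius $r$.

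**Proposition 1.** *Let $\tau=\alpha+\pi/2$. The position with measurements $(\beta,\alpha)$, $0<\alpha<\alpha_K$, is $z=Xg(\beta)+Yg^\perp(\beta)$, where*
$$X=\frac{h(\beta+\tau)+h(\beta-\tau)}{2\sin\alpha},\qquad Y=\frac{h(\beta-\tau)-h(\beta+\tau)}{2\cos\alpha}. \tag{4}$$
*The map $(\beta,\alpha)\mapsto z$ is a locally bi-Lipschitz bijection from $(\mathbb R/2\pi\mathbb Z)\times(0,\alpha_K)$ onto the set of positions with $\alpha<\alpha_K$.*

*Proof.* The two bounding lines support $z+K$ exactly when $X\sin\alpha\mp Y\cos\alpha=h(\beta\pm\tau)$, which gives (4). For this $z$ we have $0\notin z+K$, since otherwise $K$ has a corner of angle at most $2\alpha$. The map is locally Lipschitz because $h$ is. So is its inverse, because $\beta\pm\alpha$ are the maximum and minimum of $\arg(z+x)$ over $x\in K$. ∎

**Formation Control Problem for Convex Robots:**

- *Admissible shapes:* Find the planar shapes that admit a continuous frame-free gradient law with an isolated rest angle, and decide whether the controller of [8] remains stable for the others.
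- *Unknown shapes:* Find the continuous laws that are gradient laws for every shape. Select one that achieves $p_j-p_i\to p_j^\star-p_i^\star$ for a target $p^\star$, without collisions between neighbors.

## IV. FRAME-FREE CONTROL LAWS IN THE PLANE

### A. Shapes that admit a gradient law

Define
$$q_k(\alpha)=\cot\alpha\,\cos k\tau+\frac{\sin k\tau}{k},\qquad \Gamma(K)=\{\alpha\in(0,\tfrac\pi2):\ \hat h_k\,q_k(\alpha)=0\ \text{ for all }k\ge2\}.$$
The equation $q_k=0$ is Gutkin's equation $\tan k\tau=k\tan\tau$ [12]. We have $q_1\equiv0$, whereas $q_k\sin\alpha$ is a nonzero trigonometric polynomial for $k\ge2$. A body is a disk, with arbitrary center, exactly when $\hat h_k=0$ for all $k\ge2$. Hence $\Gamma(K)$ is the whole interval for a disk and is finite for every other body.

**Theorem 1.** *Let $K\subset\mathbb R^2$ be a convex body, and let $a,b$ be locally bounded Borel functions on an open interval $I\subset(0,\alpha_K)$. Then (3) is a gradient law for $K$ if and only if, up to null sets, $a=b$ and $a$ is constant on each component of $I\setminus\Gamma(K)$.*

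*In particular, if $K$ is not a disk, every continuous frame-free gradient law is a constant multiple of $g_L+g_R$. It has no rest angle unless it vanishes identically.*

*Proof.* Write $F=Ag(\beta)+Bg^\perp(\beta)$, with $A=(a+b)\cos\alpha$ and $B=(a-b)\sin\alpha$. By Proposition 1,
$$z_\beta=(X_\beta-Y)\,g(\beta)+(Y_\beta+X)\,g^\perp(\beta). \tag{5}$$
If $F=\nabla U$, then almost everywhere
$$U_\beta=A\,(X_\beta-Y)+B\,(Y_\beta+X). \tag{6}$$
Averaging over $\beta$ gives $0=B\,\hat h_0/\sin\alpha$. Since $2\pi\hat h_0$ is the perimeter of $K$, we get $B=0$. Thus $a=b$ and $\nabla U=a\nabla L$.

From (4), $\hat X_k=\hat h_k\cos k\tau/\sin\alpha$ and $\hat Y_k=-\mathrm i\,\hat h_k\sin k\tau/\cos\alpha$. Applying (6) to $L$, for which $A=2\cos\alpha$ and $B=0$, we find
$$\hat L_k(\alpha)=2\,\hat h_k\,q_k(\alpha),\qquad k\ge1. \tag{7}$$
The identities $U_\beta=aL_\beta$ and $U_\alpha=aL_\alpha$ give $\hat U_k=a\hat L_k$ and $\hat U_k'=a\hat L_k'$ almost everywhere, for $k\ge1$. Near any $\alpha\notin\Gamma(K)$, some $\hat L_k$ is nonzero. There $\hat U_k/\hat L_k$ is locally Lipschitz with zero derivative, and it equals $a$ almost everywhere. This proves necessity.

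Conversely, by (7), $L$ does not depend on $\beta$ when $\alpha\in\Gamma(K)$. If $K$ is a disk, take $U=\int aL_\alpha\,\mathrm d\alpha$. Otherwise $a$ is a step function, and the functions $aL+\text{const}$ can be joined continuously across its finitely many jumps. ∎

**Remark 1.** Discontinuous exceptions do occur. For the rounded square $h=1+\epsilon\cos4\varphi$ with $0<\epsilon<1/15$, the equation $q_4=0$ reduces to $\cos\theta=2/3$. Hence the relay law $\operatorname{sign}(\cos\theta-\cos\theta^\star)(g_L+g_R)$ is a gradient law for exactly one set-point, $\theta^\star\approx48.19^\circ$.

### B. Instability of a pair of robots

A law that is not a gradient could still stabilize every target. We now rule this out for bisector laws, even when each robot is given the exact angle that it sees at the target.

**Theorem 2.** *Let $K\subset\mathbb R^2$ be a convex body with a $C^\infty$ support function that is not a disk. For every sufficiently large $\ell$, there are rotated copies $K_1,K_2$ of $K$ and a target $z^\star=p_2^\star-p_1^\star$ of length $\ell$ with the following property. Let the two robots observe each other, and let $\alpha_i^\star$ be the half-angle that robot $i$ sees at the target. For any $C^1$ bisector laws with $a_i(\alpha_i^\star)=0>a_i'(\alpha_i^\star)$, the point $z^\star$ is a saddle of the dynamics of $z=p_2-p_1$, and the origin of the angle error system is unstable.*

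*Proof.* *First*, we reduce the claim to an inequality. The cone seen by robot 2 is $-C_{-K_2}(z)$, and $-K_2$ is again a rotated copy of $K$. Let $(\beta_1,\alpha_1)$ describe $C_{K_1}(z)$ and $(\beta_2,\alpha_2)$ describe $C_{-K_2}(z)$. Then
$$\dot z=-\sum_{i=1}^2 2a_i(\alpha_i)\cos\alpha_i\;g(\beta_i).$$
The Jacobian at $z^\star$ is $\sum_i\kappa_i\,g(\beta_i)\nabla\alpha_i^\top$, with $\kappa_i>0$.

Let $\sigma$ be the angle from $z$ to the bisector, $\gamma$ the angle from the bisector to $-\nabla\alpha$, and $\nu=\sigma+\gamma$. The determinant of the Jacobian is a positive multiple of $\sin(\sigma_2-\sigma_1)\sin(\nu_2-\nu_1)$. Turning a body about its camera has the same effect on $(\sigma,\nu)$ as moving $z$ along the circle $\|z\|=\ell$. The expansions below show that $|\sigma|,|\nu|<\pi/2$ for large $\ell$. It therefore suffices to find two points of this circle, for the single body $K$, with
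$$(\sigma_2-\sigma_1)(\nu_2-\nu_1)<0. \tag{8}$$
The determinant is then negative. The angle errors are also local coordinates for $z$, since $\nabla\alpha_1$ and $\nabla\alpha_2$ are independent.

*Next*, we expand in $\varepsilon=1/\ell$. Split $h(\varphi+\pi/2)=H(\varphi)+s(\varphi)$, where $H>0$ is $\pi$-periodic and $s(\varphi+\pi)=-s(\varphi)$. By (4), the functions $P=X\sin\alpha$ and $Q=-Y\cos\alpha$ are smooth across $\alpha=0$, with
$$P=H(\beta)+\alpha s'(\beta)+O(\alpha^2),\qquad Q=s(\beta)+\alpha H'(\beta)+O(\alpha^2).$$
The circle has the equation $\sin\alpha=\varepsilon\,(P^2+Q^2\tan^2\alpha)^{1/2}$. By the implicit function theorem, it is parametrized by $\beta$, and $\alpha=\varepsilon H+O(\varepsilon^2)$ is smooth in $(\beta,\varepsilon)$. The vector $-\nabla\alpha$ is the outward normal to (5), so
$$\sin\sigma=\frac{\varepsilon Q}{\cos\alpha},\qquad \tan\gamma=-\frac{P_\beta+Q\tan\alpha}{P-Q_\beta\tan\alpha}. \tag{9}$$
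Thus
$$\sigma=\varepsilon s+\varepsilon^2HH'+O(\varepsilon^3),\qquad \nu=\nu_0+O(\varepsilon),\qquad \nu_0=-\arctan(H'/H).$$
All remainders keep their order when differentiated in $\beta$.

*Finally*, we distinguish three cases.

1) *$H$ is not constant and $s\not\equiv0$.* Then $\nu_0$ is not constant. Take one point with $s\ne0$ and a second point with a different value of $\nu_0$. Shifting either point by $\pi$ reverses $s$ there and preserves $\nu_0$. So $s_2-s_1$ can be given either sign, and (8) follows for small $\varepsilon$.

2) *$H$ is not constant and $s\equiv0$.* Take one point with $H'=0$ and one with $H'\neq0$. At the latter, $HH'$ and $\nu_0$ have opposite signs, and (8) follows for small $\varepsilon$.

3) *$H\equiv r$ is constant.* Then $\rho=s''+s\not\equiv0$, because $K$ is not a disk. Now $P=r+\alpha s'+O(\alpha^3)$ and $Q=s+O(\alpha^2)$, so $\alpha=\varepsilon r(1+\varepsilon s')+O(\varepsilon^3)$. By (9),
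$$\sigma=\varepsilon s+O(\varepsilon^3),\qquad\gamma=-\varepsilon\rho\,(1+\varepsilon s')+O(\varepsilon^3).$$
The function $\rho^2s'$ changes sign under a shift by $\pi$, so its integral vanishes. Hence
$$\oint\gamma^2\,\mathrm d\sigma=2\varepsilon^4\int_0^{2\pi}\rho^2s'^2\,\mathrm d\beta+O(\varepsilon^5). \tag{10}$$
If $\rho s'\equiv0$, then $s$, and therefore $\rho$, is constant on each component of $\{\rho\ne0\}$. By continuity $\rho$ is a nonzero constant, which contradicts $\rho(\beta+\pi)=-\rho(\beta)$. So (10) is positive for small $\varepsilon$.

Suppose that (8) fails for all pairs of points. Then $\sigma$ and $\nu$ are $1$-Lipschitz functions of $\sigma+\nu$, and the closed curve $(\sigma,\nu)$ runs back and forth along one Lipschitz arc. This gives $\oint(\nu-\sigma)^2\,\mathrm d\sigma=0$, a contradiction. ∎

For a disk, $\gamma\equiv0$ wherever the camera is mounted. The Jacobian is then symmetric and negative semidefinite, and no saddle occurs.

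## V. GRADIENT-BASED CONTROL DESIGN FOR UNKNOWN SHAPES

We now allow the law to depend on the position of the silhouette within a window, and we work in any dimension $d\ge2$.

### A. Laws that are gradients for every shape

**Theorem 3.** *A continuous map $F:\mathcal C(W)\to\mathbb R^d$ is a gradient law for every convex body if and only if, on each compact subset of $\mathcal C(W)$, it is a uniform limit of laws $v+G_w$ with $v\in\mathbb R^d$ and $w\in C^\infty(\mathbb S)$.*

*Proof.* Sufficiency follows from Lemma 1, since integrals over closed curves pass to uniform limits. For necessity, we extract a weight from $F$ and show that it determines $F$ up to a constant. All derivatives are taken in the sense of distributions.

*Step 1: Polyhedral cones.* For $x_1,\dots,x_k\in W$ spanning $\mathbb R^d$, put
$$f(x_1,\dots,x_k)=F(\operatorname{cone}(x_1,\dots,x_k)).$$
This function is continuous, symmetric in its arguments, and homogeneous of degree zero in each. Let $K_\lambda=\operatorname{conv}\{0,\lambda x_2,\dots,\lambda x_k\}+\lambda^{-1}\mathbb B$. As $\lambda\to\infty$, the cone $C_{K_\lambda}(z)$ tends to $\operatorname{cone}(z,x_2,\dots,x_k)$, uniformly for $z$ near $x_1$. Hence $f$ is locally a gradient in each argument separately.

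Consequently, in any partial derivative of $f$, each differentiation index may be exchanged with the component index. *Every derivative tensor of $f$ is therefore totally symmetric.* These relations are of the same kind as John's equations in integral geometry [16].

*Step 2: Mixed derivatives.* Split the arguments into $x=(x_1,\dots,x_l)$ and the remaining ones, $y=(y_1,y_2,\dots)$. On the open set where $x_1,\dots,x_l$ are linearly independent, consider the tensor
$$T_l=D_{x_1}\cdots D_{x_l}f$$
of order $l+1$. By homogeneity and symmetry, its contraction with any $x_i$ in any slot is zero. In particular,
$$T_{d-1}=c\,\eta^{\otimes d},$$
where $\eta=\eta(x)$ is a unit normal to $\operatorname{span}x$ and $c$ is a scalar distribution. Symmetry of $D_{y_j}T_{d-1}$ makes $D_{y_j}c$ parallel to $\eta$. Homogeneity in $y_j$ then gives
$$t_j\,D_{y_j}c=0,\qquad t_j=\eta\cdot y_j. \tag{11}$$

Pairing $T_l$ with a test function of $x$ alone gives a continuous function of $y$. Thus $T_l(\cdot,y)$ is defined for each $y$, and we can use the following *enclosing argument*. Append $d$ new generators in the interior of the present cone. This does not change $f$ near the given $x$. Move them within $W$ until $x_1$ lies in the interior of the cone that they generate. There $f$ does not depend on $x_1$, so $T_l=0$. If the derivatives of $T_l$ in the new generators vanish near all configurations visited, it follows that $T_l(\cdot,y)=0$ near $x$.

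*Step 3: The weight.* Let $l=d-1$, and suppose that all $t_j\ne0$. By (11), $c$ does not change while a generator $y_j$ moves in one of the two convex halves of $W\setminus\eta^\perp$. If the $t_j$ take both signs, the interior of the cone meets both halves. The enclosing argument then gives $c=0$.

Otherwise, orient $\eta$ so that all $t_j>0$. Then $c$ does not depend on $y$. Letting the $y_j$ coincide shows that it does not depend on $k$ either. Evaluate the symmetric tensor $D_{x_i}T_{d-1}$ on $(x_j,\eta,\dots,\eta)$, first with $x_j$ in the new derivative slot and then with $x_j$ in another slot. Differentiating $\eta\cdot x_j=0$ to compute the second value, we obtain
$$x_j\cdot D_{x_i}c=-\delta_{ij}\,c .$$

Let $\operatorname{vol}(x)$ be the $(d-1)$-volume of the parallelepiped spanned by $x$. Then $c\operatorname{vol}(x)$ is annihilated by the fields $x_j\cdot D_{x_i}$, which span the tangent spaces to the fibers of the submersion $(x,\eta)\mapsto\eta$. A fiber consists of the bases of $\eta^\perp$ that lie in the convex cone $W\cap\eta^\perp$. Two such bases with the same orientation can be joined within the fiber, by first shrinking the corresponding simplices in a cross-section. Moreover, $c\operatorname{vol}(x)$ is invariant under permutations of the $x_i$. Hence
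$$c=\mu_F(\eta)/\operatorname{vol}(x) \tag{12}$$
for a distribution $\mu_F$ on $\Sigma(W)=\{\eta\in\mathbb S:\eta^\perp\cap W\ne\emptyset\}$. It depends linearly on $F$.

For $F=G_w$, the function $f$ is the integral of $\xi w(\xi)$ against a product of indicators of hemispheres. Differentiation gives
$$T_{d-1}=\int_{\mathbb S}\xi^{\otimes d}\,w(\xi)\prod_i\delta(\xi\cdot x_i)\prod_j1_{\{\xi\cdot y_j\ge0\}}\,\mathrm d\xi=\frac{w(\eta)}{\operatorname{vol}(x)}\,\eta^{\otimes d},$$
so $\mu_{G_w}=w$.

*Step 4: If $\mu_F=0$, then $F$ is constant.* By Step 3, $c=0$ wherever all $t_j\neq0$. On the open set where $t_j\ne0$ for $j\ge2$, the distribution $c$ is thus supported on $\{t_1=0\}$. Locally it has finite order, so $t_1^Nc=0$ for some $N\ge1$. Applying $\eta\cdot D_{y_1}$ and using (11) gives $t_1^{N-1}c=0$. By repetition, $c=0$ on this set. Treating $t_2,t_3,\dots$ in turn, we obtain $T_{d-1}=0$ for every $k$.

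Now let $1\le l\le d-2$, and assume that $T_{l+1}=0$ for every $k$. Then $D_{y_j}T_l=0$ whenever $y_j\notin\operatorname{span}x$. This subspace has codimension at least two, so its complement in $W$ is connected and dense. The enclosing argument gives $T_l=0$.

By descending induction, $T_1=0$. For $k>d$ the spanning $k$-tuples in $W^k$ form a connected set, so $f$ is constant. Polyhedral cones are dense in $\mathcal C(W)$, so $F$ is constant.

*Step 5: Smoothing.* Take windows $W''\subset W'\subset W$ with a common axis and distinct apertures, such that $\mathcal C(W'')$ contains the given compact set. For a rotation $\Theta$ near the identity, $C\mapsto\Theta^{-1}F(\Theta C)$ is a gradient law on $\mathcal C(W')$ for every body, and its weight is $\mu_F\circ\Theta$.

Average these laws with a smooth probability density on $SO(d)$ supported near the identity. The result $\widetilde F$ has a smooth weight on $\Sigma(W')$, because $SO(d)$ acts transitively on $\mathbb S$. Choose $w\in C^\infty(\mathbb S)$ equal to this weight on $\Sigma(W'')$. By Step 4, $\widetilde F-G_w$ is constant on $\mathcal C(W'')$. As the density concentrates at the identity, $\widetilde F\to F$ uniformly on the compact set. ∎

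### B. Proposed silhouette-based potential function

Theorem 3 reduces the design to the choice of a weight and a constant. We use a positive weight to obtain convexity, a singular weight to obtain a barrier, and the constant to place the minimum.

Assume that bounds $r_i\mathbb B\subset K_i\subset R_i\mathbb B$ with $r_i>0$ are known. For each $j\in\mathcal N_i$, robot $i$ stores, in its own frame, the silhouette $C_{ij}^\star=C_{K_j}(p_j^\star-p_i^\star)$ seen at the target. It also stores a window $W_{ij}$, which we assume to satisfy
$$C_{ij}^\star\in\mathcal C(W_{ij}),\qquad \sin\omega_{ij}\le\frac{r_j}{R_i+R_j}. \tag{13}$$
For equal disks with central cameras, the bound is the $60^\circ$ limit of [8] on the full aperture.

We now fix one link and drop its indices. The set $\mathcal D=\{z:z+K_j\subset W\}$ is open and convex. For $z\in\mathcal D$, the ball $z+r_j\mathbb B$ lies in $W$, so
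$$\|z\|>r_j/\sin\omega\ge R_i+R_j, \tag{14}$$
and the two robots are disjoint.

Let $w(\xi)=\operatorname{dist}(\xi,W^+)^{-d}$ outside $W^+$, with geodesic distance on $\mathbb S$, and let $w=0$ on $W^+$. We propose
$$F(C)=\int_{\mathbb S}\big(1_{C^+}-1_{(C^\star)^+}\big)\,\xi\,w\,\mathrm d\xi,\qquad U(z)=\int_{\mathbb S}\big[(m_z)_+-m_z1_{(C^\star)^+}\big]\,w\,\mathrm d\xi. \tag{15}$$
The law $F$ uses neither the range nor the shape. In the plane, if $\varphi_L,\varphi_R$ are the tangent bearings measured from the axis of the window, it reads
$$F=\int_{\varphi_L^\star}^{\varphi_L}\frac{g^\perp(\varphi)}{(\omega-\varphi)^2}\,\mathrm d\varphi+\int_{\varphi_R^\star}^{\varphi_R}\frac{g^\perp(\varphi)}{(\omega+\varphi)^2}\,\mathrm d\varphi. \tag{16}$$

**Lemma 2.** *Under (13), the potential $U$ has the following properties on $\mathcal D$:*

1. *It is convex and $C^1$, with $\nabla U(z)=F(C_{K_j}(z))$ and $U(z^\star)=0$.*
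2. *For every $M$ there is $c>0$ such that $U(z)\ge c\|z-z^\star\|^2$ whenever $\|z-z^\star\|\le M$.*
3. *Its sublevel sets are compact subsets of $\mathcal D$.*

*Proof.* 1) The bracket in (15) is convex in $z$. For almost every $\xi$, it equals $|m_z|$ if $m_z$ and $m_{z^\star}$ have opposite signs, and it is zero otherwise. Both functions are positive on a neighborhood of $W^+$, locally uniformly in $z\in\mathcal D$. So $w$ may locally be replaced by a bounded weight, and Lemma 1 applies.

2) Let $v_0$ be the unit axis of $W$, and write $\xi=v_0\cos t+\zeta\sin t$ with $\zeta\in\mathbb S\cap v_0^\perp$ and $0<t<\pi$. Along each meridian, $m_{z^\star}$ changes sign exactly once, at the point $\xi(\zeta)$ given by
$$\cot t=\max_{x\in z^\star+K_j}\frac{-\zeta\cdot x}{v_0\cdot x}.$$
This point depends continuously on $\zeta$ and has $|t-\pi/2|<\omega$. The value of $m_z$ there is $\chi=\xi(\zeta)\cdot(z-z^\star)$.

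For $\|z-z^\star\|\le M$, the functions $m_z$ have a common Lipschitz constant $\Lambda$, which we take larger than $M/(\pi/2-\omega)$. Consider the meridian arc of length $|\chi|/(2\Lambda)$ that starts at $\xi(\zeta)$ and runs to the side where $m_{z^\star}$ has the sign of $-\chi$. On this arc the bracket is at least $|\chi|/2$, we have $w\ge\pi^{-d}$, and $\sin t$ is bounded away from zero. Therefore
$$U(z)\ge c'\int\big(\xi(\zeta)\cdot(z-z^\star)\big)^2\,\mathrm d\zeta$$
for some $c'>0$; for $d=2$ the integral is a sum of two terms. The points $\xi(\zeta)$ fill the boundary of $(C^\star)^+$, which spans $\mathbb R^d$. So this quadratic form is positive definite.

3) Sublevel sets are bounded, by convexity and 2). Let $z_0\in\partial\mathcal D$. Then $z_0+K_j$ touches $\partial W$ at a point $x_0$, and $x_0\neq0$ by (14). The inner unit normal $\xi_0$ of $W$ at $x_0$ lies in $W^+$ and satisfies $\xi_0\cdot x_0=0$.

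Near $\xi_0$, the bracket at $z_0$ is $(m_{z_0})_-\ge(\xi\cdot x_0)_-$. Put $t=\operatorname{dist}(\xi,\xi_0)$. In a sector with vertex $\xi_0$ around the direction $-x_0$, the bracket is at least a positive constant times $t$, and $w\ge t^{-d}$. Since $t\cdot t^{-d}\cdot t^{d-2}=1/t$ is not integrable at zero, the integral defining $U(z_0)$ diverges. By Fatou's lemma, $U(z)\to\infty$ as $z\to z_0$. ∎

### C. Convergence of the group of robots

We call a configuration *admissible* if $p_j-p_i+K_j\subset W_{ij}$ for all $i$ and all $j\in\mathcal N_i$.

**Theorem 4.** *Consider the law (2), (15) under condition (13), in either of the following settings:*

*(a) The sensing graph is undirected and connected, and $K_i=-K_j$ and $W_{ji}=-W_{ij}$ on every edge. The condition on the bodies holds, in particular, for identical aligned robots that are symmetric about their cameras.*

*(b) The sensing graph is a rooted tree, each robot observes only its parent, and the root is at rest. The convex bodies and their attitudes are arbitrary.*

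*From every admissible initial configuration there is a unique solution for $t\ge0$. It remains admissible, so neighbors never collide. It converges exponentially to a translate of $p^\star$, with constants that may depend on the initial configuration.*

*Proof.* The vector field is continuous on the open set of admissible configurations, so solutions exist locally.

(a) The symmetry assumptions give $U_{ji}(-z)=U_{ij}(z)$. Hence $\dot p=-\nabla V$, where
$$V(p)=\sum_{\{i,j\}}U_{ij}(p_j-p_i)$$
is a sum over the edges. As $V$ is convex, solutions are unique forward in time. The centroid is stationary and $V$ does not increase. By connectivity and Lemma 2.3, the solution stays in a compact set of admissible configurations, and so exists for all $t\ge0$.

Let $\bar p$ be the translate of $p^\star$ with the same centroid as $p(0)$. Connectivity and Lemma 2.2 give $V(p)\ge c\|p-\bar p\|^2$ along the solution, for some $c>0$. By convexity,
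$$\frac{\mathrm d}{\mathrm dt}\,\frac12\|p-\bar p\|^2=-\nabla V(p)\cdot(p-\bar p)\le-V(p)\le-c\|p-\bar p\|^2 .$$

(b) For a robot $i$ with parent $j$, let $z_i=p_j-p_i$, $U_i=U_{ij}(z_i)$ and $F_i=\nabla U_{ij}(z_i)$. Put $U_i=0$ and $F_i=0$ for the root. Then $\dot z_i=F_j-F_i$, and uniqueness follows from convexity, one robot at a time starting at the root. Moreover,
$$\dot U_i\le\tfrac12\big(\|F_j\|^2-\|F_i\|^2\big).$$
Let $\lambda_i=(2n)^{-\operatorname{depth}(i)}$ and $V=\sum_i\lambda_iU_i$. The weights of the children of $j$ sum to at most $\lambda_j/2$, so
$$\dot V\le-\tfrac14\sum_i\lambda_i\|F_i\|^2 .$$
By Lemma 2.3, the solution again stays in a compact admissible set. Convexity gives $U_i\le\|F_i\|\,\|z_i-z_i^\star\|$. Together with Lemma 2.2, this yields $\|F_i\|^2\ge cU_i$. Hence $\dot V\le-\frac c4V$, and Lemma 2.2 gives exponential convergence of each $z_i$. ∎

**Remark 2.** Neither setting needs communication. Suppose instead that each observer $i$ sends the vector $F_{ij}$, in a common frame, to robot $j$, which subtracts it from its input. The closed loop is then the gradient flow of the sum of all link potentials. The proof of (a) applies to arbitrary convex bodies on any weakly connected sensing graph.

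## VI. NUMERICAL EXAMPLE

### A. Setup

The example is evaluated in closed form. Three aligned square robots, $K_i=[-1,1]^2$, are to form the triangle
$$p_1^\star=(-10,0),\qquad p_2^\star=(10,0),\qquad p_3^\star=(0,3).$$
With all three edges, this target is minimally and infinitesimally rigid, and it is free of occlusion. The two robots of each edge see the same angle. For nearby isosceles triangles with half-base $x$ and height $y$, the angles on the sides and on the base are
$$\theta_s=\arctan\frac{y+1}{x-1}-\arctan\frac{y-1}{x+1},\qquad\theta_b=2\arctan\frac1{2x-1}.$$
The set-points are $\theta_s^\star\approx13.66^\circ$ and $\theta_b^\star\approx6.03^\circ$.

### B. Results

The controller of [8] preserves the mirror symmetry. Let $\beta\approx17.13^\circ$ be the direction of the bisector from robot 1 to robot 3. In the variables $(x,y)$, the Jacobian at the target is
$$\begin{bmatrix}\cos\beta&1\\3\sin\beta&0\end{bmatrix}\begin{bmatrix}\kappa_s&0\\0&\kappa_b\end{bmatrix}\begin{bmatrix}\partial_x\theta_s&\partial_y\theta_s\\\partial_x\theta_b&0\end{bmatrix},\qquad\kappa_s,\kappa_b>0 .$$
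Its determinant is $3\kappa_s\kappa_b\sin\beta\;\partial_x\theta_b\;\partial_y\theta_s$. Here $\partial_x\theta_b<0$, while
$$\partial_y\theta_s=\frac9{97}-\frac{11}{125}=\frac{58}{12125}>0 .$$
Robot 3 looks larger as it moves away from the base, because it shows more of its diagonal. The determinant is negative, so the target is unstable.

For the proposed law, $r_i=1$ and $R_i=\sqrt2$. Windows with $\omega=20^\circ$, centered on the desired bisectors, satisfy (13). By Theorem 4(a), the law (16) reaches the same triangle from every admissible configuration, and any two of the three edges suffice.

## VII. CONCLUSIONS

In the plane, continuous frame-free gradient control of the internal angle is possible only for disks. For every other shape with a smooth support function, bisector laws have unstable targets already for two robots. The continuous laws that remain gradients for all convex shapes are, up to constants and limits, weighted integrals over the dual visual cone. A singular positive weight gives exponential convergence and keeps neighbors in view and apart, in the two settings of Theorem 4.

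The price is that attitudes are fixed and the stored silhouettes prescribe the orientation of the formation. Unequal shapes on graphs with cycles and without communication, as well as occlusion, remain open.
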